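\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Private Computation Beyond the Star-Product Threshold with Non-Adaptive Polynomial Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karpuk's Private Computation scheme evaluates degree $G$ polynomials on the columns of an $M\times K$ data matrix, stored with a systematic Reed-Solomon code on $N$ servers of which any $T$ may collude. It needs $N>G(K-1)+T$. We study systems with $N\geq K+T$ which are $H\geq1$ servers short of this threshold. Put $\kappa=H^{1/G}\big(\frac{GK-H}{G-1}\big)^{1-1/G}$ if $H<K$, and $\kappa=K$ otherwise. For large $M$ and sufficiently many functions, we prove that every scheme with non-adaptive polynomial queries downloads at least $(\kappa-\epsilon)M$ symbols. This holds for polynomial decoders over any finite field, and for arbitrary decoders if the characteristic is large in terms of the data size and query degree. Over large fields and for $o(M)$ functions, we construct schemes which attain the constant $\kappa$ for an infinite family of parameters, and in general attain it up to a factor which, for fixed $G$, tends to $1$ as $K\to\infty$.
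\end{abstract}

\section{Introduction}

\subsection{Background and Summary of Results}

In Private Computation (PC) \cite{sj}, a user evaluates functions of remotely stored data while hiding the functions from the servers. Extending the star-product method of \cite{fghk}, Karpuk \cite{karpuk} showed how to evaluate $B$ polynomials of degree $G$ on the columns of an $M\times K$ matrix stored with a systematic $[N,K]$ Reed-Solomon code, privately against $T$ colluding servers. The rate is $\min\{N-(G(K-1)+T),K\}/N$, whatever the number $M$ of variables.

Later schemes for Lagrange encoded data \cite{rk,olrk,zytl} obtained better rates, up to $1-(G(K-1)+T)/N$ in \cite{zytl}. All of them need $N>G(K-1)+T$ to keep the download independent of $M$. For smaller $N$, we know of no earlier scheme in the model of \cite{karpuk} which improves on downloading all $KM$ data symbols. On the other side, the converse of \cite{olrk} does not force the download to grow with $M$ at all.

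We study how far the scheme of \cite{karpuk} can be extended into this range, assuming $N\geq K+T$. Let $H=G(K-1)+T+1-N\geq1$ be the number of missing servers, and put
\begin{equation}\label{kappa}
\kappa=\begin{cases}
H^{1/G}\left(\dfrac{GK-H}{G-1}\right)^{1-1/G}&\text{if }H<K,\\[2mm]
K&\text{if }H\geq K.
\end{cases}
\end{equation}
Theorem \ref{converse} shows that a scheme with non-adaptive polynomial queries downloads at least $(\kappa-\epsilon)M$ symbols once $B$ and $M$ are large. It applies to polynomial decoders over every finite field, and to all decoders when the characteristic is large in terms of $KM$ and the query degree. Theorems \ref{scheme} and \ref{tight} give matching schemes in the model of \cite{karpuk}, over large fields and for $B=o(M)$. Their leading constant is exactly $\kappa$ for infinitely many parameters with $H<K$, and is always within a factor $1+O_G(K^{-1/(G+1)})$ of $\kappa$.

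Under these assumptions, one missing server thus costs only a fraction $\Theta_G(K^{-1/G})$ of the database. The cost reaches the whole database by $H=K$, which is the point where the scheme of \cite{karpuk} also fails for degree $G-1$. For quadratics without collusion, the bound is an arc of a circle:
\[
\kappa^2+(N-K)^2=K^2,\qquad K<N<2K.
\]

\subsection{Some Algebraic Preliminaries}

For a vector space $V$, we write $V[z]_{<d}$ for the polynomials of degree less than $d$ with coefficients in $V$. The symmetric power $\Sym^GV$ has dimension $\sigma(\dim V)$, where $\sigma(u)=\binom{u+G-1}{G}$. The following facts are needed only for the lower bound.

\subsubsection{Sheaves on the Line}

Over any field, a coherent sheaf on $\mathbb{P}^1$ is a direct sum of a torsion sheaf and line bundles $\cO(d)$ \cite{hm,hartshorne}. For $d\geq0$, the sections of $\cO(d)$ are the polynomials in $z$ of degree at most $d$, and $\mathrm{H}^1(\cO(d))=0$. The functor $\mathrm{H}^1$ is right exact and vanishes on torsion sheaves.

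\subsubsection{Polynomial Maps}

Consider polynomials of degree at most $\Delta$ in $m$ variables. If the characteristic exceeds $\Delta^m$, their transcendence degree $r$ equals the rank of their Jacobian matrix \cite{bms}. We also use two standard consequences of B\'ezout's inequality. First, the image of these polynomials lies in a variety of dimension $r$ and degree at most $\Delta^r$, so they take at most $\Delta^rq^r$ values on $\F_q^m$. Second, $j$ equations of degree at most $\Delta$ in $j$ variables have at most $\Delta^j$ isolated solutions.

\section{System Model and Problem Statement}

\subsection{Basic Definitions}

Let $\F$ be a field of size $q$ and characteristic $p$, let $V=\F^M$, and let $\alpha_1,\dots,\alpha_N\in\F$ be distinct. We identify a data matrix with columns $\bx_1,\dots,\bx_K\in V$ with the polynomial
\[
\by(z)\in\cX:=V[z]_{<K},\qquad \by(\alpha_k)=\bx_k\quad(k\in[K]).
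\]
Server $n$ stores $\by_n=\by(\alpha_n)$. Let $\cP_G$ be the space of polynomials over $\F$ in $M$ variables with degree at most $G$ and zero constant term. The user holds $\phi=(\phi_1,\dots,\phi_B)$, uniform on $\cP_G^B$.

\begin{definition}\label{model}
In a \emph{$T$-PC scheme}, the user sends a fixed number $S_n$ of polynomials $\rho$ to server $n$, which returns the values $\rho(\by_n)$. The queries depend only on $\phi$ and private randomness. We require that:
\begin{enumerate}
\item for each possible outcome of $\phi$ and the queries, the responses determine all $\phi_b(\bx_k)$, for every $\by\in\cX$;
\item the queries sent to any $T$ servers are jointly independent of $\phi$.
\end{enumerate}
The \emph{download} is $D=\sum_nS_n$. The scheme has a \emph{polynomial decoder} if, for each outcome, every $\phi_b(\bx_k)$ equals a polynomial in the responses, as a formal identity in the $KM$ data symbols.
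\end{definition}

\subsection{The Constant $\kappa$}

Throughout, $T\geq1$, $N\geq K+T$ and $H\geq1$, which forces $G,K\geq2$. Define
\[
\Gamma(t)=\frac1t\left(K+\frac{H(t^G-1)}{G}\right),\qquad t\geq1.
\]
Differentiation shows that $\kappa=\min_{t\geq1}\Gamma(t)$. If $H\geq K$ the minimum is at $t=1$. If $H<K$ it is at $t_*$, where
\begin{equation}\label{star}
\mu_*=\frac{K-H}{G-1},\qquad Ht_*^G=K+\mu_*=H+G\mu_*,
\end{equation}
and $\kappa=(K+\mu_*)/t_*$. In this case $K+\mu_*\leq N$, because $\mu_*\leq K-H=N-T-(G-1)(K-1)\leq N-K$.

\subsection{Comparison with Other Models and Methods}

The polynomial schemes of \cite{karpuk} have queries in $\cP_G$, equal $S_n$, linear decoders, and rate $KB/D$. They also allow data in an extension of $\F$. This changes nothing below, since our decoders are formal identities and the lower bound applies after restricting the data to $\F$.

The related threshold for Lagrange coded computing is shown to be optimal in \cite{lcc}, in a model where each worker applies the target function itself. Bandwidth bounds for quadratic functions of a Reed-Solomon codeword, without privacy, appear in \cite{bw}. Woodruff and Yekhanin \cite{wy} trade servers for longer responses by means of derivatives, but their decoder knows the curve $\by(z)$, which here is the entire database.

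Non-adaptivity matters. For $K=2$, $N=3$ and $T=1$, an adaptive user can download $\bx_1$ and build it into the later queries to server $3$, which then acts as a replica of $\bx_2$. The replicated scheme of \cite{karpuk} finishes with total download $M+2B$, although $\kappa\geq\sqrt3$.

\section{$T$-Private Computation from a Linear Sketch}

If $H\geq K$ we download the database, so assume that $H<K$. The user will first download a fixed linear sketch of the data, and then use it in place of the missing servers.

\subsection{Scheme Construction}

\begin{definition}
Let $t\geq1$ be rational and $\mu\geq0$ an integer. The pair $(t,\mu)$ is \emph{admissible} if we can write $t=a/c$ so that, over every algebraically closed field, there are $c\times a$ polynomial matrices $\bA_1(z),\dots,\bA_G(z)$ of degree at most $\mu$ for which $\bA_1\otimes\cdots\otimes\bA_G$ annihilates no nonzero polynomial vector of degree less than $H$.
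\end{definition}

Fix an admissible pair with $K+\mu\leq N$. Let $\ell$ be the least positive integer with $a(\ell-1)^{G-1}\geq M$. Pad $\bx\in V$ with zeros and cut it into blocks $\bx^{(i)}\in\F^a$ indexed by $i\in[\ell-1]^{G-1}$. Add parity blocks to extend the index set to $[\ell]^{G-1}$, so that the blocks on every axis-parallel line sum to zero. This is a variant of the subcube batch code of \cite{ikos}. There are $M/a+o(M)$ blocks. Each is a linear function of $\bx$, so the servers need no extra storage.

Assign to each block a $c\times a$ matrix $\bA_i(z)$ over $\F[z]$ of degree at most $\mu$, so that any $G$ distinct blocks have the property in the definition. For each set of $G$ blocks, the property follows from the non-vanishing of a minor. By admissibility we may choose this minor to be a nonzero polynomial, of degree at most $GHa^G$, in the coefficients of the $\bA_i$. The assignment therefore exists when $q>CM^G$, with $C$ independent of $M$.

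The \emph{sketch} is the list of all $\bA_i(z)\by^{(i)}(z)$. Each entry has degree less than $K+\mu$, so the user interpolates it from linear queries to $K+\mu$ servers. Mixing several codewords with polynomial multipliers in this way is familiar from cross subspace alignment \cite{csa}.

Now define the \emph{retrieval code}
\[
\mathcal{D}=\Big\{\psi\in\cP_G^N\ \Big|\ \sum_n\psi_n(\by_n)\text{ is a polynomial in the sketch}\Big\},
\]
which is a vector space over $\F$. To obtain $\phi_b(\bx_k)$, the user draws a fresh uniform $\psi\in\mathcal{D}$, sends $\psi_k+\phi_b$ to server $k$, and sends $\psi_n$ to each other server $n$. The user then adds the responses and subtracts $\sum_n\psi_n(\by_n)$, which is known from the sketch.

\subsection{Proofs of Correctness and $T$-Privacy}

\begin{lemma}\label{onto}
The projection of $\mathcal{D}$ to any set $\cT$ of $T$ coordinates is all of $\cP_G^T$.
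\end{lemma}
\begin{IEEEproof}
Call a product of $G$ block coordinates \emph{transversal} if they come from $G$ distinct blocks. We claim that these products span the forms of degree $G$. Suppose a product uses block $i$ more than once. It uses at most $G-2$ other blocks, so one of the $G-1$ lines through $i$ contains none of them. Rewrite one factor from block $i$ using the parity check on that line. Each resulting product uses one more distinct block, and induction proves the claim.

Fix $n_0\in\cT$. It suffices to show, for $\psi$ in a spanning set of $\cP_G$, that $\psi(\by_{n_0})$ is a polynomial in the sketch plus a sum $\sum_{n\notin\cT}\psi_n(\by_n)$ with $\psi_n\in\cP_G$. If $\deg\psi<G$ this is interpolation, because
\[
\deg\psi(\by(z))\leq(G-1)(K-1)=N-T+H-K<N-T.
\]
If $\psi$ is transversal with blocks $i_1,\dots,i_G$, then $\psi(\by(z))$ is a coordinate of $Y(z)=\by^{(i_1)}(z)\otimes\cdots\otimes\by^{(i_G)}(z)$. Put $\bA=\bA_{i_1}\otimes\cdots\otimes\bA_{i_G}$. The coefficients of $\bA Y$ are polynomials in the sketch. On all vectors of degree at most $G(K-1)$, consider the linear map
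\[
Y\mapsto\big(\bA Y,\ (Y(\alpha_n))_{n\notin\cT}\big).
\]
An element of its kernel has the form $f(z)\prod_{n\notin\cT}(z-\alpha_n)$ with $\deg f<H$ and $\bA f=0$, so it is zero. A left inverse of the map gives the required expression for $\psi(\by_{n_0})$.
\end{IEEEproof}

\begin{theorem}\label{scheme}
Let $H<K$, and let $(t,\mu)$ be admissible with $K+\mu\leq N$. For $q>CM^G$ and any evaluation points, there is a $T$-PC scheme with queries in $\cP_G$, equal $S_n$, a polynomial decoder, and download
\[
D\leq\frac{K+\mu}{t}M+o(M)+NKB.
\]
\end{theorem}
\begin{IEEEproof}
Correctness follows from the definition of $\mathcal{D}$. The sketch queries are fixed. By Lemma \ref{onto}, the other queries to any $T$ servers are independent and uniform for every value of $\phi$, which gives privacy. The sketch has $c\ell^{G-1}=M/t+o(M)$ entries, each costing $K+\mu$ symbols. We use the servers in cyclic order, so fewer than $N$ dummy queries make the $S_n$ equal. Each of the $KB$ function values costs $N$ further symbols.
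\end{IEEEproof}

\subsection{Construction of Admissible Pairs}

Comparing dimensions shows that an admissible pair has $Ht^G\leq H+G\mu$. Equality would give the leading constant $\Gamma(t)$. To approach it we degenerate a rational curve to a chain, a standard method for maximal rank problems \cite{hirschowitz}.

Work over an algebraically closed field. A \emph{curve} of degree $(d_0,\dots,d_G)$ is a tuple of polynomial matrices $\bA_g$ with $\deg\bA_g\leq d_g$, where $\bA_0$ is $1\times H$ and the others are $c\times a$. It \emph{starts} at the tuple $(\bA_g(0))_g$ and \emph{ends} at the tuple of coefficients of $z^{d_g}$. Its \emph{span} is the span of the rows of $\bA_0(z)\otimes\cdots\otimes\bA_G(z)$ over all $z$, or equivalently over all $z\neq0$. The curve is \emph{full} if its span has dimension $Ha^G$.

When $d_0=H-1$, a curve is full exactly when the entries of $\bA_0$ are a basis of the polynomials of degree less than $H$ and $\bA_1\otimes\cdots\otimes\bA_G$ is injective on vectors of such polynomials. We therefore want full curves of degree $(H-1,\mu,\dots,\mu)$.

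\begin{lemma}\label{glue}
Suppose that each curve in a finite sequence starts where the previous one ends, and that their spans add up to the whole space. Then there is a full curve whose degree is the sum of their degrees.
\end{lemma}
\begin{IEEEproof}
Let the first two curves be $(\bA_g)$ and $(\bA'_g)$, of degrees $(d_g)$ and $(d'_g)$, and put
\[
\bA^\eta_g(z)=\bA_g(z)+z^{d_g}\big(\bA'_g(\eta z)-\bA'_g(0)\big).
\]
For fixed $w\neq0$, both $\bA_g^\eta(w)$ and $(\eta/w)^{d_g}\bA^\eta_g(w/\eta)$ are polynomials in $\eta$. Their values at $\eta=0$ are $\bA_g(w)$ and $\bA'_g(w)$ respectively. Choose a basis of the whole space among the rows given by our curves at nonzero points. Replace the rows coming from the first two curves by these deformations. The determinant is a polynomial in $\eta$ which is nonzero at $0$, and hence at some $\eta\neq0$. For this $\eta$, the single curve $(\eta^{-d'_g}\bA^\eta_g)$ can replace the first two, since it ends where the second did. Now use induction.
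\end{IEEEproof}

A \emph{rook's walk} on $[t]^G$ changes one coordinate, called its direction, in each move.

\begin{proposition}\label{pairs}
The following pairs are admissible.
\begin{itemize}
\item[(i)] $(t,h_G-h_0)$, where $t\geq1$ is rational, $h_0=\lceil H/G\rceil$ and $h_g=\lceil th_{g-1}\rceil$.
\item[(ii)] $(t,H\nu)$, where $t$ is a positive integer and some rook's walk visits all of $[t]^G$ with at most $\nu$ moves in each direction.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(i) Increasing $H$ only strengthens the claim, so assume $H=Gh_0$. Write $t=a/c$, and choose vectors $v_1,\dots,v_a$ of length $c$, any $c$ of which are independent. Given positive integers $h$ and $h'\geq th$, take distinct nonzero $\beta_1,\dots,\beta_{h'}$ and consecutive intervals $I_1,\dots,I_a$ of length $h$ modulo $h'$. Each index lies in at most $c$ intervals. Consider the matrix of degree $h'-h$ whose $m$th column is $v_m\prod_{j\notin I_m}(z-\beta_j)$. If it annihilates $(f_1,\dots,f_a)$, then evaluation at $\beta_j$ gives $f_m(\beta_j)=0$ whenever $j\in I_m$. It thus maps vectors of degree less than $h$ injectively to vectors of degree less than $h'$.

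Apply these matrices to the $G$ tensor factors one after another, with $(h,h')=(h_{g-1},h_g)$ at step $g$. The resulting Kronecker product is injective in degree less than $h_0$. Do this once for each of the $G$ cyclic orders of the factors. For the $r$th order, let $\bA_0$ have entries $1,z,\dots,z^{h_0-1}$ in its $r$th group of $h_0$ positions, and zeros elsewhere. The spans of these $G$ curves add up to the whole space.

For $g\geq1$, the start and end of each $\bA_g$ have as $m$th column a nonzero multiple of $v_m$. Scaling columns preserves injectivity, so we can make consecutive curves match in these factors. Between curves $r$ and $r+1$, insert the curve with $\bA_0=e_{rh_0}+ze_{rh_0+1}$ and all other factors constant, where $e_j$ is a unit row vector. The total degree is $H-1$ in factor $0$ and $h_G-h_0$ in every other factor. Lemma \ref{glue} now applies.

(ii) Take $a=t$ and $c=1$. Traverse the walk $H$ times, alternately forwards and backwards, advancing an extra coordinate between traversals. This visits all of $[H]\times[t]^G$. Represent a move from cell $j$ to cell $j'$ in direction $g$ by the curve with $\bA_g=e_{j_g}+ze_{j'_g}$ and $\bA_i=e_{j_i}$ for $i\neq g$. Its span contains the unit vectors of both cells, so Lemma \ref{glue} applies again.
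\end{IEEEproof}

\begin{theorem}\label{tight}
Let $H<K$. There is an admissible pair with $K+\mu\leq N$ and
\[
\frac{K+\mu}{t}\leq\left(1+O_G\big(K^{-1/(G+1)}\big)\right)\kappa,
\]
where the implied constant depends only on $G$. If $t_*=a/c$ is rational and $Gc^G$ divides $H$, we can take $(K+\mu)/t=\kappa$.
\end{theorem}
\begin{IEEEproof}
Under the last hypothesis no rounding occurs in Proposition \ref{pairs}(i) with $t=t_*$, which gives $\mu=\mu_*$. In general, any admissible pair with $\mu\leq\mu_*$ has $K+\mu\leq N$ and $(K+\mu)/t\leq\kappa t_*/t$. By (\ref{star}), the condition $\mu\leq\mu_*$ means $H+G\mu\leq Ht_*^G$.

In (i) we have $h_G\leq t^Gh_0+Gt^G$, and hence
\[
H+G\mu\leq Ht^G\Big(1+\frac{G(G+1)}{H}\Big)<Ht^G\Big(1+\frac{G+1}{H}\Big)^G.
\]
So we can arrange $\mu\leq\mu_*$ and $t_*/t\leq1+(G+1)/H$, using the pair $(1,0)$ if $t_*\leq1+(G+1)/H$.

For (ii), cut $[t]^G$ into $G$ slabs of width at most $\lceil t/G\rceil$. The $g$th slab is a union of at most $t^{G-1}$ segments in direction $g$. Traverse all these segments in turn, passing from one to the next with at most one move in each direction. Then $\nu\leq(\lceil t/G\rceil+G)t^{G-1}$, so
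\[
1+G\nu\leq t^G+G(G+1)t^{G-1}\leq(t+G+1)^G.
\]
If $t_*\geq2(G+2)$, the choice $t=\lfloor t_*\rfloor-G-1$ therefore gives $\mu\leq\mu_*$ and $t_*/t\leq1+2(G+2)/t_*$.

Finally, $Ht_*^G\geq K$ implies $\max\{H,t_*\}\geq K^{1/(G+1)}$. One of the two estimates thus suffices when $K$ is large in terms of $G$, and the first covers the remaining $K$.
\end{IEEEproof}

Every rational $t_*>1$ occurs in the exact case: take $H$ divisible by $Gc^G$ and solve (\ref{star}) for $K$.

\begin{example}
Let $G=2$, $K=5$ and $T=1$, for which the scheme of \cite{karpuk} needs $10$ servers. With $N=9$ we have $H=1$ and $\kappa=3$. The walk
\[
11,\ 12,\ 22,\ 21,\ 31,\ 32,\ 33,\ 23,\ 13
\]
has four moves in each direction, so $(3,4)$ is admissible. Each server contributes one sketch symbol for each block of three symbols. For $B=o(M)$ the download is $3M+o(M)$, compared with $5M$ for the database. With $N=8$ we have $H=t_*=2$, and Theorem \ref{tight} gives $4M+o(M)$. Both constants are optimal under the hypotheses of Theorem \ref{converse}.
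\end{example}

\section{A Lower Bound on the Download}

We differentiate the decoding rule $G$ times, in directions chosen so that the order $G$ terms of only $T$ servers survive. If the download is small, there are so many such directions that these servers learn about $\phi$.

\subsection{Local Form of the Decoder}

Fix $\phi$ and the queries, and view the responses as a polynomial map $\br:\cX\to\F^D$. We consider two hypotheses:
\begin{itemize}
\item[(a)] the scheme has a polynomial decoder;
\item[(b)] the queries have degree at most $\Delta$, where $\Delta\geq G$ and $p>2\Delta^{2KM}$.
\end{itemize}

\begin{lemma}\label{local}
Under (a) or (b), there are $\by^0\in\cX$ and polynomials $\Phi_{b,k}$ of degree at most $G$ such that
\begin{equation}\label{decode}
\phi_b(\bx_k)\equiv\Phi_{b,k}\big(\br(\by)-\br(\by^0)\big)
\end{equation}
modulo terms of degree greater than $G$ in $\by-\by^0$.
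\end{lemma}
\begin{IEEEproof}
Under (a), expand the decoder at $\br(0)$ and truncate. Under (b) we compare image sizes, in the spirit of \cite{dgw}. Let $m=KM$, let $g=\phi_b(\bx_k)$, and let $r$ be the Jacobian rank of $\br$. Since $g$ is a function of $\br$, the map $(\br,g)$ takes at most $\Delta^rq^r$ values.

Suppose that $(\br,g)$ has Jacobian rank $r+1\leq m$. A nonzero minor of this size has degree at most $m\Delta\leq q/2$. By the Schwartz-Zippel lemma, we can fix the variables which do not index its columns so that it is nonzero at $q^{r+1}/2$ or more points. These points are isolated in their fibers, so $(\br,g)$ takes at least $q^{r+1}/(2\Delta^{r+1})$ values. This contradicts $q>2\Delta^{2m}$.

Hence $(\br,g)$ has rank $r$ for all $b$ and $k$. Choose $\by^0$ at which some $r\times r$ minor of the Jacobian of $\br$ is nonzero. The corresponding entries $w_1,\dots,w_r$ of $\br(\by)-\br(\by^0)$ extend to formal coordinates $w_1,\dots,w_m$ at $\by^0$, and $\partial g/\partial w_i=0$ for $i>r$. As $p>G$, the terms of $g$ of degree at most $G$ involve only $w_1,\dots,w_r$.
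\end{IEEEproof}

\subsection{Directions Seen by Only $T$ Servers}

Multiplying polynomials in $z$ sends an element $\omega\in\Sym^G\cX$ to a polynomial $\omega(z)$ of degree at most $G(K-1)$ with coefficients in $\Sym^GV$.

\begin{proposition}\label{witness}
Fix $N,K,T,G$ and $\epsilon>0$. There is $\gamma>0$ such that the following holds for all large $M$, uniformly in the field and the evaluation points. Let $U_1,\dots,U_N\subseteq V$ be subspaces for which
\[
E=\{e\in\cX\mid e(\alpha_n)\in U_n\text{ for all }n\}
\]
has codimension at most $(\kappa-\epsilon)M$. Then there are $k\in[K]$ and a set $\cT\ni k$ of $T$ servers such that, with
\[
\Omega=\{\omega\in E\cdot\Sym^{G-1}\cX\mid\omega(\alpha_n)=0\text{ for }n\notin\cT\},
\]
the space $\{\omega(\alpha_k)\mid\omega\in\Omega\}$ has dimension at least $\gamma M^G$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: the structure of $E$.} Let $\mathscr{V}\subseteq V\otimes\cO$ be the sheaf of sections whose value at each $\alpha_n$ lies in $U_n$. Split $\mathscr{V}$ into line bundles, and let $\mathscr{E}$ be the sum of those of degree at least $-(K-1)$. Then $E=\mathrm{H}^0(\mathscr{E}(K-1))$. Put $\mathscr{F}=(V\otimes\cO)/\mathscr{E}$. Since $\mathscr{V}/\mathscr{E}$ is torsion free, the torsion of $\mathscr{F}$ embeds in $(V\otimes\cO)/\mathscr{V}$. Thus
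\[
\mathscr{F}=\mathscr{R}\oplus\bigoplus_n\F_{\alpha_n}^{\tau_n},
\]
where $\F_{\alpha_n}$ is the skyscraper sheaf of length one at $\alpha_n$ and $\mathscr{R}$ is a vector bundle, say of rank $s$ and degree $\delta$. Since $\mathscr{F}$ is a quotient of $V\otimes\cO$, the summands of $\mathscr{R}$ have nonnegative degree and $s+\tau_n\leq M$. As $\mathrm{H}^1(\mathscr{E}(K-1))=0$,
\begin{equation}\label{codim}
\codim E=\dim\mathrm{H}^0(\mathscr{F}(K-1))=Ks+\delta+\sum_n\tau_n.
\end{equation}

\emph{Step 2: the colluding set.} Choose $k\in[K]$ with $\tau_k$ least. Let $\cT'$ consist of the $T-1$ other servers with the smallest $\tau_n$. Put $\cT=\cT'\cup\{k\}$, $\tau=\max_{n\in\cT}\tau_n$ and $u=s+\tau\leq M$. At least $K$ servers outside $\cT'$ have $\tau_n\geq\tau$. Indeed, if the maximum is attained in $\cT'$, this holds for the $N-T\geq K$ servers outside $\cT$. Otherwise it holds for the $K$ systematic servers. So (\ref{codim}) gives
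\begin{equation}\label{budget}
\delta+\sum_{n\in\cT'}\tau_n\leq L:=(\kappa-\epsilon)M-Ku.
\end{equation}

\emph{Step 3: the possible $\omega(z)$.} The kernel $\mathscr{J}$ of $\Sym^GV\otimes\cO\to\Sym^G\mathscr{F}$ is the image of $\mathscr{E}\otimes\Sym^{G-1}V$. We claim that every section of $\mathscr{J}(G(K-1))$ equals $\omega(z)$ for some $\omega\in E\cdot\Sym^{G-1}\cX$.

Let $\mathscr{N}$ be the kernel of $\mathscr{E}\otimes\Sym^{G-1}V\to\mathscr{J}$. Independent linear forms have only Koszul relations, so the Koszul map $\bigwedge^2\mathscr{E}\otimes\Sym^{G-2}V\to\mathscr{N}$ is onto at the generic point and has torsion cokernel. The summands of its source have degree at least $-2(K-1)$. Therefore $\mathrm{H}^1(\mathscr{N}(G(K-1)))=0$, and every section of $\mathscr{J}(G(K-1))$ lifts to $\mathrm{H}^0(\mathscr{E}(G(K-1)))\otimes\Sym^{G-1}V$. The summands of $\mathscr{E}(K-1)$ have nonnegative degree, so $\mathrm{H}^0(\mathscr{E}(G(K-1)))$ is spanned by the $z^je$ with $e\in E$ and $0\leq j\leq(G-1)(K-1)$. Distributing $z^j$ among the other $G-1$ factors proves the claim.

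\emph{Step 4: counting.} We have
\[
\Sym^G\mathscr{F}=\Sym^G\mathscr{R}\oplus\bigoplus_n\F_{\alpha_n}^{\sigma(s+\tau_n)-\sigma(s)}.
\]
The bundle $\Sym^G\mathscr{R}$ has rank $\sigma(s)$, degree $\delta\binom{s+G-1}{G-1}$, and summands of nonnegative degree. Put $\lambda=\binom{u+G-1}{G-1}$. Then $(\Sym^G\mathscr{R})(H-1)$ has at most $H\sigma(s)+\delta\lambda$ independent sections, and $\sigma(s+\tau_n)-\sigma(s)\leq\tau_n\lambda$ for $n\in\cT'$.

Let $W$ consist of those $f\in(\Sym^GV)[z]_{<H}$ whose image in $(\Sym^G\mathscr{F})(H-1)$ has zero component in the bundle and in the torsion at each $\alpha_n$ with $n\in\cT'$. By (\ref{budget}),
\[
\dim W\geq H\big(\sigma(M)-\sigma(s)\big)-L\lambda.
\]
Multiplication by $z-\alpha_k$ is injective on these components. So if $f\in W$ vanishes at $\alpha_k$, then $f/(z-\alpha_k)\in W$. Filtering $W$ by order of vanishing at $\alpha_k$, we see that the values $f(\alpha_k)$ form a space of dimension at least $(\dim W)/H$.

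Now require also that the torsion component at $\alpha_k$ vanish. This puts at most $\sigma(u)-\sigma(s)$ linear conditions on $f(\alpha_k)$. For each remaining $f$, the polynomial $f(z)\prod_{n\notin\cT}(z-\alpha_n)$ has degree at most $H-1+N-T=G(K-1)$ and maps to zero in every component. By Step 3 it equals $\omega(z)$ for some $\omega\in\Omega$. The dimension we want is therefore at least
\[
\sigma(M)-\sigma(u)-\frac{L\lambda}{H}=\frac{M^G}{G!}\Lambda(u/M)+O(M^{G-1}),
\]
where $\Lambda(x)=1-x^G-\frac GHx^{G-1}(\kappa-\epsilon-Kx)$. We have $\Lambda(0)=1$, and for $0<x\leq1$,
\[
\Lambda(x)=\frac GHx^{G-1}\big(\Gamma(1/x)-\kappa+\epsilon\big)>0.
\]
Hence $\Lambda$ has a positive minimum on $[0,1]$, which completes the proof.
\end{IEEEproof}

\subsection{Proof of the Bound}

\begin{theorem}\label{converse}
Fix $N,K,T,G$ with $N\geq K+T$ and $H\geq1$, and fix $\epsilon>0$. There is $B_0$, depending only on these numbers, such that for $B,M\geq B_0$ every $T$-PC scheme in the sense of Definition \ref{model} which satisfies (a) or (b) has $D>(\kappa-\epsilon)M$.
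\end{theorem}
\begin{IEEEproof}
Suppose that $D\leq(\kappa-\epsilon)M$. For each outcome of $\phi$ and the queries, take $\by^0$ and $\Phi_{b,k}$ from Lemma \ref{local}. Expand each query to server $n$ around $\by^0(\alpha_n)$, and let $U_n$ be the common kernel of the linear parts. The resulting $E$ has codimension at most $D$. Choose $k$, $\cT$ and $\Omega$ as in Proposition \ref{witness}, by a fixed rule depending only on the $U_n$.

The \emph{summary} of the outcome consists of $\by^0$, the terms of degree less than $G$ in all the expanded queries, and the terms of degree less than $G$ in $\Phi_{1,k},\dots,\Phi_{B,k}$. It determines $k$, $\cT$ and $\Omega$. Its length in symbols is at most
\[
KM+D\binom{M+G-1}{G-1}+B\binom{D+G-1}{G-1}.
\]
Since $D\leq KM$, this is at most $C'(M^G+BM^{G-1})$, where $C'$ depends only on $K$ and $G$.

View $\omega\in\Omega$ as a differential operator $\partial_\omega$ of order $G$ on $\cX$. On a polynomial in $\by(\alpha_n)$ it acts as $\partial_{\omega(\alpha_n)}$. Apply it to (\ref{decode}) and evaluate at $\by^0$. The left side becomes the constant $\partial_{\omega(\alpha_k)}\phi_b$. On the right, the non-constant monomials of $\Phi_{b,k}$ are of three kinds.
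\begin{itemize}
\item A monomial of degree $G$ contributes through a product of $G$ linear parts. These vanish on $E$, and $\omega\in E\cdot\Sym^{G-1}\cX$, so the contribution is zero.
\item A monomial of degree between $2$ and $G-1$ involves only query terms of degree less than $G$. The summary determines its contribution.
\item A linear monomial belongs to one server $n$. It contributes zero if $n\notin\cT$, since $\omega(\alpha_n)=0$. Otherwise the summary and the queries to $\cT$ determine its contribution.
\end{itemize}
So the summary and the queries to $\cT$ determine $\partial_{\omega(\alpha_k)}\phi_b$ for all $b$ and all $\omega\in\Omega$.

The pairing of $\Sym^GV$ with forms of degree $G$ is diagonal in monomial bases, with entry $1$ at each square-free monomial. In every characteristic its kernel thus has dimension $O(M^{G-1})$. For large $M$, it follows that $\phi$ lies in an affine subspace of codimension at least $B\gamma M^G/2$, which depends only on the summary and the queries to $\cT$.

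Now fix a possible summary, and with it $\cT$. Together with the queries to $\cT$, it defines such a subspace, which may be empty. Those queries are independent of the uniform $\phi$, so the unconditional probability that $\phi$ lies in this subspace is at most $q^{-B\gamma M^G/2}$. In every outcome, this event occurs for at least one summary. The union bound gives
\[
B\gamma M^G/2\leq C'(M^G+BM^{G-1}),
\]
which is false when $B$ and $M$ both exceed $4C'/\gamma$.
\end{IEEEproof}

\section{Conclusions and Future Work}

We have extended the scheme of \cite{karpuk} to $N\leq G(K-1)+T$ by adding a linear sketch, and have bounded how much further it can be improved. Assume that $N\geq K+T$, that the field is large, and that $B\to\infty$ with $B=o(M)$. Among non-adaptive schemes satisfying (a) or (b), the optimal download is then $(\kappa+o(1))M$ if $H\geq K$ or if the divisibility condition of Theorem \ref{tight} holds. In the remaining cases its leading constant is determined up to a factor $1+O_G(K^{-1/(G+1)})$.

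The exact constant in those remaining cases is open, already for $K=G=2$, $N=3$ and $T=1$, where it lies between $\sqrt3$ and $2$. Our lower bound needs many functions, and we do not know whether a single function can be cheaper. It also leaves open adaptive schemes, and decoders which rely on the identity $x^q=x$ in small characteristic, as Reed-Solomon repair schemes do \cite{gw}.

\end{document}
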